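# Full determinism and the limits of mediator evidence for mechanistic interaction

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The standard tests for mechanistic interaction between the total effects of two factors use the table of risks and ignore any mediator. We determine how much further one can go when a mediator is observed. We assume that the mediator and the binary response are deterministic functions of their direct causes, with unobserved inputs that are independent of each other and of the factors. Let $A$ be binary, let $B$ have finitely many levels, and let the risks $R_{ab}$ lie strictly between 0 and 1. Without monotonicity, some data distribution with these risks forces $B$ to interfere with $A$ if and only if $\sum_{a,b}(1-R_{ab})>1$. For two binary factors this means an average risk below $3/4$, and the corresponding limit for the pattern detected by the excess risk test is $R_{11}-R_{10}-R_{01}>-1$. The impossibility statements cover discrete and continuous mediators alike, and follow from a packing lemma for staircases in the unit square. We also give simple tests that use the mediator, and a prevalence bound that is sharp for continuous mediators.

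*Keywords*: Causal inference; Excess risk; Fréchet bounds; Interference; Mediation; Total effects.

## 1. INTRODUCTION

Consider two factors, $A$ and $B$, that influence a binary response $Y$. In the terminology of Berzuini and Dawid (2013), hereafter BD, $B$ *interferes* with $A$ if there is a context in which one setting of $B$ rules out $Y=1$ while another leaves $Y$ dependent on $A$. Write $R_{ab}$ for the risk at $A=a$, $B=b$. For binary, unconfounded factors, and under appropriate forms of monotonicity, interference follows from either of these conditions:

$$\text{Excess risk:}\qquad R_{11}-R_{10}-R_{01}>0, \tag{1.1}$$

$$\text{Superadditivity:}\qquad \Delta:=R_{11}-R_{10}-R_{01}+R_{00}>0. \tag{1.2}$$

See VanderWeele and Robins (2008) and Theorem 4.1 of BD. Without monotonicity, it suffices that one risk exceed the sum of the other three (VanderWeele, 2010).

BD pay particular attention to mediators. They argue that interference between total effects is meaningful only under *full determinism*, where the mediator as well as the response is a function of its causes. Having made that assumption, they apply (1.2), in which the mediator plays no part. We ask for which risk tables the mediator could have established interference.

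Ramsahai (2013) and Sjölander *and others* (2014) give inequalities and bounds for interaction patterns in terms of the risks. Berzuini and Dawid (2016) extend (1.1) and (1.2) to a stochastic notion of interaction. Luo *and others* (2026) identify the frequencies of the patterns from a secondary outcome, using a parametric mixture model.

The work closest to ours concerns the probability of causation for one exposure, where Dawid *and others* (2016, 2019) bring in mediators through independent mechanisms. Demuru *and others* (2026) obtain sharp bounds for a binary mediator. With a binary response, they find that the lower bound can rise under partial mediation but not under complete mediation. For multivalued variables, Shu *and others* (2026) use mediators to tighten upper bounds, leaving the lower bounds unchanged. We take from this literature the idea that independent mechanisms constrain joint responses. To our knowledge, the limit of what an arbitrary mediator can establish about interaction has not been determined.

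Theorem 4.1 gives that limit for binary $A$ and finitely many levels of $B$, with independent mechanisms and no monotonicity. The limit can differ greatly between the two directions of interference. For two binary factors, BD's monotonicity assumption removes it throughout the interior of the admissible set of tables. All our results concern the population distribution, which is taken as known.

## 2. MAIN EXAMPLE

Table 1 describes a hypothetical study with binary factors and a mediator $M$, such as body mass, recorded at three levels. The risks at these levels are 1%, 5% and 25%, whatever the values of $A$ and $B$. Assume that neither factor ever prevents the outcome.

**Table 1.** *Distribution of the mediator and resulting risks (%)*

| $(a,b)$ | $M=1$ | $M=2$ | $M=3$ | Risk | Risk with each level's risk capped at 5% |
|---|---|---|---|---|---|
| (0,0) | 80 | 15 | 5 | 2.8 | 1.8 |
| (1,0) | 75 | 5 | 20 | 6.0 | 2.0 |
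| (0,1) | 75 | 5 | 20 | 6.0 | 2.0 |
| (1,1) | 30 | 48 | 22 | 8.2 | 3.8 |

Neither of BD's analyses finds anything here. Stratifying on $M$ shows no direct effects, and the total effects are subadditive, with $\Delta=-1.0\%$. The four risks could arise with no interference at all: let 2.8% of individuals always respond, 2.2% respond exactly when $A=1$, 2.2% exactly when $B=1$, and 1.0% when either factor is present.

The mediator excludes this explanation. By Theorem 4.3, the superadditivity test remains valid for the capped risks in the last column, provided the unobserved causes of $M$ and $Y$ are independent. Interference must therefore occur in at least $3.8-2.0-2.0+1.8=1.6\%$ of the population. It cannot occur in more than $R_{11}-R_{10}=2.2\%$.

## 3. FULL DETERMINISM AND INTERFERENCE

We work within one stratum of the baseline covariates. Throughout, $A\in\{0,1\}$ and $B\in\{0,\dots,J-1\}$, with $J\ge2$. Each *cell* $(a,b)$ has positive probability. The mediator takes values in a standard Borel space, so it may be discrete, continuous or vector valued.

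The *data distribution* specifies, for each cell, the law $P_{ab}$ of $M$ and the function
$$p_{ab}(m)=P(Y=1\mid A=a,B=b,M=m).$$
Its *risk table* is $R_{ab}=\int p_{ab}\,dP_{ab}$. We call $p_{ab}(M)$, with $M\sim P_{ab}$, the *risk score* of the cell.

A *model* consists of measurable functions $g,f$ and unobserved variables $U',U$, with

$$M=g(A,B,U'),\qquad Y=f(A,B,M,U). \tag{3.1}$$

The variables $U'$, $U$ and $(A,B)$ are mutually independent. Intervening on $(A,B)$ changes neither the functions nor the law of $(U',U)$. This is our formalization of Figure 1(a) of BD. A model *fits* if it reproduces the data distribution, and every data distribution is fitted by some model.

The context $(U',U)$ determines a *pattern* of total responses,
$$F_{ab}=f\{a,b,g(a,b,U'),U\}.$$

**DEFINITION 3.1** A pattern shows *interference of $B$ with $A$* if, for some levels $b\ne c$,
$$F_{0c}=F_{1c}=0,\qquad F_{0b}\ne F_{1b}. \tag{3.2}$$
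It shows *interference of $A$ with $B$* if, for some $a$, we have $F_{ab}=0$ for all $b$ while $F_{1-a,b}$ varies with $b$. When $J=2$, it shows *synergy* if $F_{11}=1$ and $F_{10}=F_{01}=0$.

The definition of interference is that of BD. Synergy is what (1.1) detects when no monotonicity is assumed. Unless we say otherwise, "interference" means (3.2).

**DEFINITION 3.2** The *prevalence* of a property is the probability that $F$ shows it. A data distribution *forces* the property if its prevalence is positive in every model that fits.

The mediator is informative because independence of $U$ and $U'$ gives

$$E(F_{ab}\mid U')=p_{ab}\{g(a,b,U')\}=:X_{ab}. \tag{3.3}$$

Thus each value of $U'$ has a risk table $X$ of its own. The joint law of its entries is unknown, but each $X_{ab}$ has the observed law of the corresponding risk score.

## 4. ASSUMPTIONS AND THE LIMITS OF TESTING

Our main result assumes only the model of §3.

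**THEOREM 4.1** Let $R$ be a table with $0<R_{ab}<1$ in every cell.

(i) Some data distribution with risk table $R$ forces interference of $B$ with $A$ if and only if
$$\sum_{a,b}(1-R_{ab})>1. \tag{4.1}$$

(ii) When $J=2$, some data distribution with risk table $R$ forces synergy if and only if
$$R_{11}-R_{10}-R_{01}>-1. \tag{4.2}$$

When the relevant inequality holds, the mediator can be chosen binary. Alternatively, it can be chosen with finitely many levels, all occurring in every cell, and with $Y\perp\!\!\!\perp(A,B)\mid M$.

All proofs are in the supplementary material below. Conditions (4.1) and (4.2) are not themselves tests. They describe exactly the tables at which a valid test using a mediator can ever reject. When one fails, no mediator can establish the corresponding property, however finely it is measured.

The forced prevalence can be substantial. Take $J=2$, let the risk score be 0 or 1 in cell $(1,1)$, and let it be constant in the other cells. Applying (3.3) to $F_{11}-F_{10}-F_{01}-F_{00}$ on the event $X_{11}=1$ gives a prevalence of at least $R_{11}(1-R_{10}-R_{01}-R_{00})$. If all four risks are 1%, at least 97% of doubly exposed cases then arise in contexts with interference, although neither factor has any average effect.

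### 4.1 *Direction and monotonicity*

The asymmetry of BD's definition carries over to what can be inferred.

**PROPOSITION 4.1** Suppose all $2J$ risks equal $r\in(0,1)$. Interference of $B$ with $A$ is forced by some data distribution exactly when $r<1-1/(2J)$. Interference of $A$ with $B$ is forced by some data distribution if $r<1/(J+1)$, and by none if $r>4/J$.

For large $J$, one direction can therefore be established at nearly every risk level, and the other only for rare outcomes.

Now let $J=2$. BD consider two restrictions, which we apply to the total responses.

**CONDITION 4.1** (Weak monotonicity) In almost every context, either $F_{0b}\le F_{1b}$ for both $b$, or $F_{0b}\ge F_{1b}$ for both $b$.

**CONDITION 4.2** (Positive monotonicity) In almost every context, $F_{ab}$ is non-decreasing in each index.

Under Condition 4.1, synergy implies interference, and the risk table satisfies $|\Delta|\le1$.

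**THEOREM 4.2** Let $J=2$ and $0<R_{ab}<1$.

(i) Suppose $|\Delta|<1$. There is a data distribution with table $R$ and a binary mediator that is fitted by a model satisfying Condition 4.1, and for which interference has positive prevalence in every such model.

(ii) Suppose $R_{10}$ and $R_{01}$ both lie in the interval $(R_{00},R_{11})$. There is a data distribution with table $R$ and a binary mediator that is fitted by a model satisfying Condition 4.2, and for which interference has prevalence $R_{11}-\max(R_{10},R_{01})$ in every such model.

The value in (ii) is the largest that Condition 4.2 permits for the table.

### 4.2 *Testing a given distribution*

For a set $\mathcal E$ of patterns, let $c_{\mathcal E}(x)$ be the least probability of $\mathcal E$ among distributions on patterns with mean $x$. This is the best lower bound available from a risk table $x$. For synergy it is the Fréchet bound $(x_{11}-x_{10}-x_{01})_+$. Define also the *capped risks*
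$$R^t_{ab}=\int\min(p_{ab},t)\,dP_{ab},\qquad 0<t\le1.$$

**THEOREM 4.3** (i) In every fitting model, the prevalence of $\mathcal E$ is at least
$$\min E\,c_{\mathcal E}(X), \tag{4.3}$$
where the minimum is over all couplings $X$ of the risk scores. If no $P_{ab}$ has atoms, (4.3) is the infimum of the prevalence over fitting models.

(ii) Let $J=2$. For every $t$, the prevalence of synergy is at least $R^t_{11}-R^t_{10}-R^t_{01}$. Under Condition 4.2, the prevalence of interference is at least $R^t_{11}-R^t_{10}-R^t_{01}+R^t_{00}$.

Taking $t=1$ recovers (1.1) and (1.2), and §2 shows that a smaller cap can do strictly better. Optimal transport also gives sharp bounds for path-specific effects (arXiv:2612.15458). The sharpness argument for (4.3) follows the familiar approximation of couplings by maps on atomless spaces (Pratelli, 2007).

### 4.3 *Full vs. reduced determinism*

In Figure 1(b) of BD the mediator is stochastic. It can still be written formally as $g(a,b,U')$. The diagram, however, then asserts only that this variable is independent of $U$ for each cell separately.

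**PROPOSITION 4.2** Suppose no $P_{ab}$ has atoms. Replace $U'\perp\!\!\!\perp U$ by the requirement that $g(a,b,U')\perp\!\!\!\perp U$ for each $(a,b)$, keeping $(U',U)$ independent of $(A,B)$. Then every distribution on patterns with mean $R$ arises from a fitting model.

Under this weaker assumption, a continuous mediator adds nothing to the risk table.

## 5. ILLUSTRATION: A MEDIATOR OF LIMITED STRENGTH

The mediators constructed for Theorem 4.1 predict $Y$ almost perfectly. To cover weaker ones, say that a mediator has *strength at most* $\gamma\ge1$ if $p_{ab}(m)\le\gamma\,p_{ab}(m')$ for every cell and all $m,m'$.

**THEOREM 5.1** Let $J=2$, $0<R_{ab}<1$ and $\gamma R_{11}\le1$, and assume no monotonicity. Some data distribution with table $R$ and a mediator of strength at most $\gamma$ forces synergy if and only if
$$\gamma R_{11}>R_{10}+R_{01}.$$

In BD's study of myocardial infarction, the total-effect estimates correspond to relative risks of 1.20 for the genetic variant, 1.65 for inactivity and 2.18 for both. These fail (1.1). Suppose we treat the two factors as binary, the outcome as rare and the estimates as exact. The critical strength is then $(1.20+1.65)/2.18\approx1.3$. A weaker mediator could not establish synergy without further assumptions, whereas a stronger one might. Whether body mass does so depends on the individual data, which we have not analysed.

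## 6. DISCUSSION

BD introduce full determinism to give meaning to interference between total effects. When the two mechanisms have independent inputs, the assumption also supplies evidence. A suitable mediator can establish interference at any interior table satisfying (4.1), and none can do so at any other interior table. Proposition 4.2 shows that this independence is a substantive assumption, stronger than the absence of mediator–outcome confounding within each cell.

The negative half of Theorem 4.1 concerns the whole class (3.1). Further restrictions can change the answer, as Theorem 4.2 shows for monotonicity. We have not determined the exact limit when $A$ has more than two levels, or when the mediator is resolved into several stages with independent inputs. Sampling theory for the capped contrasts also remains to be developed.

## SUPPLEMENTARY MATERIAL

### S.1 *Theorem 4.1: constructions*

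(i) Put
$$\kappa(x)=\max_{b\ne c}\big(|x_{1b}-x_{0b}|-x_{0c}-x_{1c}\big)_+ .$$
This function is convex, and $\kappa(F)$ is the indicator of interference. By (3.3) and Jensen's inequality, every fitting model has prevalence at least $E\kappa(X)$.

Give each cell a *high* and a *low* value. The high values $h_{ab}$ are the numbers $1-2k\delta$, $0\le k<2J$, one to each cell. The low values $\ell_{ab}$ are zero, except that $\ell_{00}=\delta$. Take $\delta>0$ so small that $\ell_{ab}<R_{ab}<h_{ab}$ and $h_{ab}\ge3\delta$. Let a binary mediator make the risk score low with probability $(h_{ab}-R_{ab})/(h_{ab}-\ell_{ab})$, and high otherwise. The risk table is then $R$.

We claim that $\kappa(X)\ge\delta$ whenever at least two cells are low. There are three cases.

- All cells are low. Take $b=0$ and $c=1$.
- Both cells are low at a level $c$, but not at another level $b$. Then $|X_{1b}-X_{0b}|\ge2\delta$ and $X_{0c}+X_{1c}\le\delta$.
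- No level has both cells low. Then two levels each have exactly one high cell. Call them $b$ and $c$, with the larger high value at $b$. The high values differ by at least $2\delta$, and the two low values sum to at most $\delta$.

Let $N$ be the number of low cells. Its mean depends only on the data distribution, and tends to $\sum(1-R_{ab})$ as $\delta\to0$. Under (4.1) we can therefore fix $\delta$ with $EN>1$. Since $N\le2J$,
$$E\kappa(X)\ge\delta\,P(N\ge2)\ge\delta\,\frac{EN-1}{2J-1}>0.$$

(ii) Use instead $\kappa(x)=(x_{11}-x_{10}-x_{01})_+$. Let the risk score take values in $\{\delta,1\}$ in cell $(1,1)$ and in $\{0,1-\delta\}$ elsewhere, with means $R_{ab}$. Let $N$ count the events $X_{11}=1$, $X_{10}=0$ and $X_{01}=0$. If $N\ge2$, then $\kappa(X)\ge\delta$. As $\delta\to0$, $EN$ tends to $2+R_{11}-R_{10}-R_{01}$, which exceeds 1 under (4.2). The conclusion follows as before.

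For the alternative mediator, fix $\delta$. Let $M$ range over the finite set $\mathcal M$ of all score values used, and set $p_{ab}(m)=m$. Take
$$P_{ab}=(1-\eta)\tilde P_{ab}+\eta\,\mathrm{Unif}(\mathcal M),$$
where $\tilde P_{ab}$ is supported on the cell's two values and is chosen to preserve $R_{ab}$. This is possible for small $\eta>0$. Any coupling of the $P_{ab}$ becomes a coupling of the $\tilde P_{ab}$ after each coordinate is altered with probability at most $\eta$. Since $0\le\kappa\le1$, this costs at most $2J\eta$ in the lower bound. The bound for the $\tilde P_{ab}$ converges to the positive bound above as $\eta\to0$, so a small $\eta$ suffices. ∎

### S.2 *Theorem 4.1: impossibility*

Write $I=(0,1)$, and let $|\cdot|$ denote Lebesgue measure. A *staircase* is a set $\{(t,y)\in I^2:y<z(t)\}$, where $z:I\to[0,1]$ is non-increasing and right-continuous. It is open, and it is a lower set: decreasing either coordinate does not leave it.

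**LEMMA S.1** (Packing) Let $D_{0b},D_{1b}$ be finitely many pairs of staircases with total area at most 1. There are measure-preserving maps $\tau_{ib},\upsilon_{ib}$ of $I$ such that the sets
$$E_{ib}=\{(t,y):(\tau_{ib}(t),\upsilon_{ib}(y))\in D_{ib}\}$$
satisfy $|E_{0b}\cap E_{1b}\cap E_{ic}|=0$ for all $i$ and all $c\ne b$.

*Proof.* We place the members of each pair in opposite corners, as in the countermonotone arrangement of two variables (Rüschendorf, 1982). We then show that the gap left by each pair can hold the overlaps of all the others.

Let $L_b=D_{0b}$, and let $H_b$ be the image of $D_{1b}$ under $(t,y)\mapsto(1-t,1-y)$. Thus $H_b$ is an upper set. Define
$$K_b=L_b\cap H_b,\qquad G_b=I^2\setminus(L_b\cup H_b),\qquad s_b=|L_b|+|H_b|.$$
Let $S_b$ and $T_b$ be the projections of the open set $K_b$ on the two axes, with measures $\alpha_b$ and $\beta_b$.

*Step 1: the overlap has small projections.* A horizontal or vertical line meets $L_b$ in an initial segment and $H_b$ in a final segment. If these segments intersect, they cover the line. Hence
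$$G_b\subseteq(I\setminus S_b)\times(I\setminus T_b). \tag{S.1}$$
Since $|G_b|=1-s_b+|K_b|$, it follows that
$$\max(\alpha_b,\beta_b)\le\alpha_b+\beta_b-\alpha_b\beta_b\le s_b-|K_b|. \tag{S.2}$$
In particular, $\sum_b\alpha_b\le1$ and $\sum_b\beta_b\le1$.

*Step 2: the gap contains a large rectangle.* Fix $b$, and put $\alpha=\sum_{c\ne b}\alpha_c$ and $\beta=\sum_{c\ne b}\beta_c$. We seek sets $S'_b,T'_b$ of measures $\alpha,\beta$ with $S'_b\times T'_b\subseteq G_b$.

If every $K_c$ with $c\ne b$ is empty, take both sets empty. Otherwise one such $K_c$ has positive area. Then (S.2) gives $0<\alpha,\beta<1$, and, because $\alpha\beta\ge\sum_{c\ne b}\alpha_c\beta_c$,
$$(1-\alpha)(1-\beta)\ \ge\ 1-\sum_{c\ne b}(\alpha_c+\beta_c-\alpha_c\beta_c)\ >\ 1-\sum_{c\ne b}s_c\ \ge\ s_b.$$
Consider the points $(t,y)$ of $(0,1-\alpha)\times(0,1-\beta)$. Those for which $(t,y)\in L_b$ or $(t+\alpha,y+\beta)\in H_b$ have measure at most $s_b$, so some point has neither property. For that point take $S'_b=[t,t+\alpha]$ and $T'_b=[y,y+\beta]$. Their product misses the lower set $L_b$ and the upper set $H_b$, as required.

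By (S.1), $S'_b$ is disjoint from $S_b$, and $T'_b$ from $T_b$.

*Step 3: align the pairs.* Choose disjoint intervals $V_c\subseteq I$ of lengths $\alpha_c$, and disjoint intervals $W_c\subseteq I$ of lengths $\beta_c$. Up to null sets, let $\tau_b$ be a measure-preserving map that carries $V_b$ to $S_b$, carries $\bigcup_{c\ne b}V_c$ to $S'_b$, and carries the remainder to the remainder. It exists because corresponding Borel sets have equal measure. Define $\upsilon_b$ in the same way from $W_c$, $T_b$ and $T'_b$. Set
$$(\tau_{0b},\upsilon_{0b})=(\tau_b,\upsilon_b),\qquad(\tau_{1b},\upsilon_{1b})=(1-\tau_b,1-\upsilon_b).$$

If $(t,y)\in E_{0b}\cap E_{1b}$, then $(\tau_b(t),\upsilon_b(y))\in K_b\subseteq S_b\times T_b$. Apart from a null set, this implies $(t,y)\in V_b\times W_b$. For every $c\ne b$ we then have $(\tau_c(t),\upsilon_c(y))\in S'_c\times T'_c\subseteq G_c$. So $(t,y)$ lies in neither $E_{0c}$ nor $E_{1c}$. ∎

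We now turn the lemma into a model for a given data distribution. For each cell choose a target response $y_{ab}\in\{0,1\}$, and put
$$q_{ab}(m)=P(Y=y_{ab}\mid A=a,B=b,M=m).$$
Let $T,\xi,U$ be independent and uniform on $I$. Choose a non-increasing, right-continuous $z_{ab}$ such that $z_{ab}(T)$ has the law of $q_{ab}(M)$ under $P_{ab}$. Its staircase $D_{ab}$ has area $P(Y=y_{ab}\mid A=a,B=b)$.

Use $\xi$ to draw $M$ from its conditional law given $q_{ab}(M)=z_{ab}(T)$. This yields a measurable $m_{ab}$ with
$$m_{ab}(T,\xi)\sim P_{ab},\qquad q_{ab}\{m_{ab}(T,\xi)\}=z_{ab}(T)\quad\text{almost surely}. \tag{S.3}$$
Given any measure-preserving maps $\tau_{ab},\upsilon_{ab}$, let $U'=(T,\xi)$ and define
$$g(a,b,U')=m_{ab}\{\tau_{ab}(T),\xi\},\qquad f(a,b,m,U)=y_{ab}\iff\upsilon_{ab}(U)<q_{ab}(m).$$
This model fits. Almost surely, $F_{ab}=y_{ab}$ exactly when $(T,U)\in E_{ab}$.

If (4.1) fails, take every target to be 0 and pair the two cells at each level of $B$. The total area is at most 1, so we can use the maps of Lemma S.1. Then $F_{0c}=F_{1c}=0$ implies $F_{0b}=F_{1b}=1$ for all $b\ne c$, almost surely. Interference has prevalence zero.

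If (4.2) fails, pair the staircases for $F_{10}=0$ and $F_{01}=0$, and pair the staircase for $F_{11}=1$ with the empty one. Use identity maps in cell $(0,0)$. The paired staircases have total area $2+R_{11}-R_{10}-R_{01}\le1$. By the lemma, synergy has prevalence zero. ∎

### S.3 *Proposition 4.1*

The first assertion is Theorem 4.1(i).

Suppose $r<1/(J+1)$. Let the risk score be 0 or 1 in cell $(1,0)$, and equal to $r$ elsewhere. On the event $X_{10}=1$, the conditional mean of $F_{10}-F_{11}-\sum_bF_{0b}$ is $1-(J+1)r>0$. This forces interference of $A$ with $B$.

Suppose $r>4/J$. It suffices to fit the cells with a given $a$ so that $\max_bF_{ab}=1$ almost surely, since the two values of $a$ can use independent components of $U'$ and $U$. We combine the shelf method of Coffman *and others* (1980) with a matching argument from preemptive scheduling (Gonzalez and Sahni, 1976).

Round the functions $p_{ab}$ down to a finite grid, fine enough that their means still sum to more than 4. An *item* is a level $b$ together with a rounded value. Its *size* is that value, and its *weight* is the probability of that value under $P_{ab}$. List the items in decreasing order of size. Cut the list into batches, closing each as soon as its weight reaches 1. Every batch, including any unfinished last one, has weight below 2.

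Let $y_1,\dots,y_n$ be the smallest sizes in the closed batches. Sizes are at most 1 in the first batch and at most $y_j$ in batch $j+1$. Hence $4<2(1+\sum_jy_j)$, so $\sum_jy_j>1$.

Reduce the weights in each closed batch to total 1, and let $w_{bj}$ be the reduced weight of level $b$ in batch $j$. This matrix has column sums 1 and row sums at most 1. Pad it to a doubly stochastic matrix. The Birkhoff–von Neumann theorem then gives a random assignment of the closed batches to distinct levels, in which batch $j$ goes to level $b$ with probability $w_{bj}$.

Let $U'$ make this assignment. For an assigned level, it picks one of that level's items in the batch, in proportion to reduced weight, and draws the mediator from $P_{ab}$ conditional on the item. For an unassigned level, it draws from the unused part of $P_{ab}$. Each mediator thus has the correct law.

Let $U$ be uniform on a circle of length 1. If $(b,m)$ belongs to batch $j$, set $f(a,b,m,U)=1$ exactly on the arc of length $p_{ab}(m)$ starting at $y_1+\dots+y_{j-1}$. The model fits, and the arcs of the assigned levels cover the circle. ∎

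### S.4 *Theorem 4.2*

(i) Condition 4.1 excludes just the two patterns with $F_{11}-F_{10}-F_{01}+F_{00}=\pm2$. The other fourteen have convex hull $\{R\in[0,1]^4:|\Delta|\le1\}$. To see this, note that a vertex of this polytope lies on at most one of the hyperplanes $\Delta=\pm1$, and hence on an edge of the cube. Along an edge, $\Delta$ runs between consecutive integers, so the vertex is a corner.

Relabel $B$ so that $R_{11}\ge R_{10}$. Let $U'=(M_{ab})$ be a random pattern among the fourteen, with mean $\tilde R$, and put $g(a,b,U')=M_{ab}$. Let $Y=M$, except in two disjoint states of $U$:

- with probability $\delta$, both cells with $b=0$ have $Y=1$;
- with probability $2\delta$, both cells with $a=0$ have $Y=0$.

Both changes preserve Condition 4.1. The risk scores are
$$X_{11}=M_{11},\qquad X_{10}=\delta+(1-\delta)M_{10},$$
$$X_{01}=(1-2\delta)M_{01},\qquad X_{00}=\delta+(1-3\delta)M_{00}.$$
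The value of $\tilde R$ that gives table $R$ tends to $R$ as $\delta\to0$, so it lies in the polytope for small $\delta>0$.

In any fitting model, $P(X_{11}=1)=R_{11}$ and $P(X_{10}=1)<R_{10}$. The event $\{X_{11}=1,\ X_{10}=\delta\}$ therefore has positive probability, and on it $X_{11}-X_{10}-X_{01}\ge\delta$. This forces synergy, which under Condition 4.1 implies interference.

(ii) Under Condition 4.2, interference and synergy coincide, so by symmetry we may assume $R_{10}\ge R_{01}$. With $U',U$ uniform, put $M_{ab}=1\{U'\le R_{ab}\}$ for $(a,b)\ne(0,0)$, and $M_{00}=M_{01}$. Let $Y=M$, except that $Y=M\,1\{U\le R_{00}/R_{01}\}$ in cell $(0,0)$. This model has table $R$ and satisfies Condition 4.2.

Any fitting model that satisfies the condition has $X_{00}\le\min(X_{10},X_{01})$, with $X_{10},X_{01}\in\{0,1\}$. Thus $X_{00}>0$ implies $X_{10}=X_{01}=1$. The events $X_{00}>0$ and $X_{01}=1$ both have probability $R_{01}$, so they coincide almost surely. Hence $F_{01}\le F_{10}$, and the prevalence is $P(F_{11}=1,F_{10}=0)=R_{11}-R_{10}$. ∎

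### S.5 *Theorem 4.3 and Proposition 4.2*

The lower bound (4.3) follows from (3.3) by conditioning on $U'$. For sharpness, observe that
$$|c_{\mathcal E}(x)-c_{\mathcal E}(x')|\le\sum_{a,b}|x_{ab}-x'_{ab}|,$$
because a binary mean can be moved by $\eta$ by altering the variable with probability $\eta$.

Take an optimal coupling $X$, and round each entry down to a multiple of $\eta$. This gives a random table $Z$ with finitely many values. As $P_{ab}$ has no atoms, we can partition the mediator space, up to a null set, into sets $C^z_{ab}$ of probability $P(Z=z)$ on which $p_{ab}$ rounds to $z_{ab}$. Let $U'$ draw $Z$, and then draw each mediator from $P_{ab}$ conditional on $C^Z_{ab}$.

Let $U$ contain, for each $z$, a random pattern $Q^z$ with mean $z$ that attains $c_{\mathcal E}(z)$, together with an independent uniform $\xi$. For $m\in C^z_{ab}$, set
$$f(a,b,m,U)=1\iff Q^z_{ab}=1\ \text{ or }\ (1-z_{ab})\xi<p_{ab}(m)-z_{ab}.$$
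The model fits, and $P(F\ne Q^Z)\le2J\eta$. Its prevalence is therefore at most $Ec_{\mathcal E}(X)+4J\eta$. Letting $\eta\to0$ proves (i).

For (ii), put $\phi(x)=\min(x,t)$. Then
$$\phi(x_{11})-\phi(x_{10})-\phi(x_{01})\le(x_{11}-x_{10}-x_{01})_+ .$$
If $x$ is non-decreasing in each index, then also
$$\phi(x_{11})-\phi(x_{10})-\phi(x_{01})+\phi(x_{00})\le(x_{11}-x_{10}-x_{01}+x_{00})_+ .$$
Indeed, if $x_{10}$ or $x_{01}$ is at least $t$, the left sides are non-positive. Otherwise $\phi$ fixes these two entries and does not increase the others. At $x=X$, the first right side is at most the conditional prevalence of synergy given $U'$. Under Condition 4.2, $X$ is non-decreasing and the second right side is at most the conditional prevalence of interference. Taking expectations proves (ii). ∎

For Proposition 4.2 we use the following fact (Gutmann *and others*, 1991). For every measurable $h:I^2\to[0,1]$, there is a measurable set whose indicator has the same integral as $h$ along almost every horizontal and almost every vertical line.

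After a measure isomorphism, each $P_{ab}$ is uniform on $I$. Apply the fact to $h(m,u)=p_{ab}(m)$, and call the resulting indicator $f(a,b,m,u)$. Its integral over $u$ is $p_{ab}(m)$, and its integral over $m$ is $R_{ab}$.

Let $U$ be uniform, and independently draw a pattern $Q$ from the desired distribution. Given $(Q,U)$, draw $M_{ab}$ uniformly from $\{m:f(a,b,m,U)=Q_{ab}\}$. Since $P(Q_{ab}=1)=R_{ab}$, the law of $M_{ab}$ given $U$ alone is uniform. Taking $U'=(M_{ab})$ and $g(a,b,U')=M_{ab}$ gives a fitting model with $F=Q$. ∎

### S.6 *Theorem 5.1*

Suppose $\gamma R_{11}>R_{10}+R_{01}$. Make the risk scores constant outside cell $(1,1)$. In that cell use the values $\gamma\ell$ and $\ell$, with probabilities $\eta$ and $1-\eta$, where $\ell=R_{11}/\{1+(\gamma-1)\eta\}$. For small $\eta>0$ we have $R_{10}+R_{01}<\gamma\ell\le1$. By (3.3), synergy is forced.

Suppose instead that $\gamma R_{11}\le R_{10}+R_{01}$. Use (S.3) with every target equal to 1, so that $X_{ab}=z_{ab}(T)$ for a common $T$. Put $d(t)=\gamma t+1-t$. For $s<t$, the value $z_{ab}(s)$ lies between $z_{ab}(t)$ and $\gamma z_{ab}(t)$. For $s>t$, it lies between $z_{ab}(t)/\gamma$ and $z_{ab}(t)$. Integrating over $s$ gives
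$$R_{ab}/d(t)\le z_{ab}(t)\le\gamma R_{ab}/d(t).$$
With $\lambda=R_{10}/(R_{10}+R_{01})$, it follows that $\lambda X_{11}\le X_{10}$ and $(1-\lambda)X_{11}\le X_{01}$.

Let $U$ be uniform, and set $Y=1$ exactly when

- $U<p_{a0}(M)$, in cells $(0,0)$ and $(1,0)$;
- $U>1-p_{01}(M)$, in cell $(0,1)$;
- $U<\lambda p_{11}(M)$ or $U>1-(1-\lambda)p_{11}(M)$, in cell $(1,1)$.

This model fits, and $F_{11}\le\max(F_{10},F_{01})$ almost surely. ∎
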